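\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of full implementation in networks with intergroup competition and intragroup sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the radial projection mechanism of Sinha and Anastasopoulos, which allocates rates to strategic agents on a multicast/multirate network, and give a short proof of their full implementation theorem.
Valuations are strictly increasing, strictly concave and twice continuously differentiable, and each link is used by at least two groups.
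Every pure Nash equilibrium (NE) then maximizes social welfare and is individually rational and weakly budget balanced.
A NE exists for small tax parameters if the optimum serves at least two groups on each link and the valuations have negative second derivatives there.
The last condition is implicit in the original proof, and we show that existence can fail without it.

The proof treats an agent's rate, rather than its demand, as its decision variable.
The scaling factor of the projection is a Lipschitz function of this rate.
This fact and the completion of a square replace the original case analysis of derivatives and the study of a Hessian.
Strong budget balance follows in a few lines, after a correction to the original rebate.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

On a multicast/multirate network, receivers of the same content form a group. A link carries one stream per group, at the highest rate needed by a member who uses that link. If agents $1,2$ form one group and agent $3$ another, a link of capacity $c$ imposes $\max\{x_1,x_2\}+x_3\le c$. Capacity is thus a public good inside a group and a private good between groups.

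Sinha and Anastasopoulos~\cite{SA} designed a mechanism for this setting in which agents quote demands and prices. The demand vector is rescaled to fit the capacities, so every message profile gives a feasible allocation. Their main result~\cite[Theorem~III.1]{SA} is that the mechanism fully implements the welfare maximizing allocation in Nash equilibrium (NE), with individual rationality (IR) and weak budget balance (WBB).

The difficulty lies in the rescaling. An agent who changes its demand can move everyone's rate, in a way that is neither smooth nor always continuous. It can also collect a subsidy from the slack that it creates. The original proof uses seven lemmas and six appendices. It computes one-sided derivatives of the allocation case by case, classifies the local extrema of an agent's payoff, and examines the characteristic polynomial of a Hessian.

\subsection{Contributions}

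The main contribution is a shorter proof for the same mechanism. It rests on one observation (Lemma~\ref{lemrate}): when the other demands are fixed and an agent's demand is positive, the scaling factor is a minimum of finitely many affine functions of that agent's \emph{rate}. This is used twice. First, the agent can obtain every rate near its current one, so at a NE it acts as a price taker. Second, a deviation that moves its rate by $\delta$ from the optimum moves every slack by $O(\delta)$. Completing a square bounds the subsidy by a small multiple of $\delta^2$, which does not cover the agent's loss of surplus. This single estimate rules out all deviations, local or not.

One hypothesis needs care. The valuations in~\cite{SA} are assumed strictly concave, and the existence proof there takes this to give negative second derivatives~\cite[Appendix~E, Step~2b]{SA}. We state that condition explicitly, and use it only at the optimum and only for existence. It cannot be avoided: with strict concavity alone, the game may have no NE for any positive tax parameters (Proposition~\ref{propex}). A small change of the tax covers those valuations too (Proposition~\ref{propvar}).

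We also deduce the strong budget balance (SBB) result~\cite[Theorem~IV.1]{SA} from the main theorem, under the same hypotheses. For this the rebate printed in~\cite{SA} has to be corrected.

\subsection{Relevant literature}

Nash implementation with small message spaces goes back to~\cite{GL,Hur}. In particular, \cite{Hur} charges each agent a price set by the others. Proportional allocation on networks stems from~\cite{KMT}, and~\cite{KT} gives another multicast mechanism.

The model, the mechanism and the plan of comparing equilibria with the Karush--Kuhn--Tucker (KKT) conditions are those of~\cite{SA}. Our Lemma~\ref{lemprice} condenses the price deviations used there. Passing from bids to allocations is a familiar device in proportional allocation games, see for example~\cite{JT}. What we add is Lemma~\ref{lemrate} and the global estimate built on it.

We know of no other proof for the mechanism of~\cite{SA}. Its unicast companion~\cite{SAuni} uses the same derivative and Hessian arguments. Later works analyze different games. In~\cite{SAgen} both the allocation and the tax are changed, and all optimal rates are assumed positive. In~\cite{HA1,HA2} extra messages make an agent's scaling factor independent of its own message, and feasibility is guaranteed at equilibrium only.

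Section~\ref{secCP} recalls the centralized problem. Section~\ref{secmech} treats the main theorem and Section~\ref{secSBB} treats SBB. Section~\ref{secdisc} gives the modified tax. The only outside result we use is the KKT theorem for linear constraints.

\section{Centralized Problem}\label{secCP}

A set $\mN$ of $N$ agents is partitioned into groups. We write $a$ for the agent called $ki$ in~\cite{SA}. When $a$ and $k$ occur together, $k$ is the group of $a$. Agent $a$ has a valuation $v_a:\R_+\to\R$ and a finite nonempty route $\mL_a$, and $\mL=\bigcup_a\mL_a$. Link $l$ has capacity $c^l>0$, and agent $a$ has weight $\alpha_a^l>0$ on each $l\in\mL_a$. The agents using $l$ form $\mN^l$, those among them in group $k$ form $\mG_k^l$, and $\mK^l=\{k:\mG_k^l\ne\emptyset\}$. These sets have sizes $N^l$, $G_k^l$ and $K^l$.

For $x\in\R_+^N$ define the group loads and the two slacks
\begin{gather*}
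m_k^l(x)=\max_{a\in\mG_k^l}\alpha_a^lx_a,\\
\sigma_a^l(x)=m_k^l(x)-\alpha_a^lx_a,\qquad
\tau^l(x)=c^l-\sum_{k\in\mK^l}m_k^l(x).
\end{gather*}
All are Lipschitz in $x$, and $\sigma_a^l\ge0$. The centralized problem is
\begin{equation}\label{CP}\tag{CP}
\max_{x\in\R_+^N}\ \sum_{a\in\mN}v_a(x_a)\quad\text{s.t.}\quad\tau^l(x)\ge0~~\forall~l\in\mL.
\end{equation}

\subsection{Assumptions}

Let $S^l(x)=\{k\in\mK^l:m_k^l(x)>0\}$. The assumptions of~\cite{SA} are as follows.
\begin{enumerate}
\item[(A1)] Each $v_a$ is strictly increasing, strictly concave and twice continuously differentiable on $\R_+$.
\item[(A2)] Each $v_a'(0)$ is finite.
\item[(A3)] $K^l\ge2$ for all $l$.
\item[(A4)] The solution $x^*$ of~\eqref{CP} has $|S^l(x^*)|\ge2$ for all $l$.
\end{enumerate}
The feasible set is compact and convex. So by (A1), $x^*$ exists, is unique, and has $\tau^l(x^*)=0$ for at least one $l$.

\subsection{Necessary and Sufficient Optimality conditions}

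A feasible point maximizes a continuously differentiable concave function under finitely many linear inequalities if and only if it satisfies the KKT conditions~\cite[Sec.~3.4]{Ber}. Apply this to~\eqref{CP} written in variables $(x,m)$, with constraints $x\ge0$, $\alpha_a^lx_a\le m_k^l$ and $\sum_km_k^l\le c^l$. It says that a feasible $x$ equals $x^*$ if and only if there are $\mu_a^l,\lambda^l\ge0$ such that, for all indices,
\begin{gather}
\textstyle\sum_{a\in\mG_k^l}\mu_a^l=\lambda^l,\label{K1}\tag{K1}\\
\mu_a^l\sigma_a^l(x)=0,\qquad\lambda^l\tau^l(x)=0,\label{K2}\tag{K2}\\
x_a\text{ maximizes }V_a\text{ on }\R_+.\label{K3}\tag{K3}
\end{gather}
Here $V_a(z)=v_a(z)-\pi_az$ is the surplus of agent $a$ at the unit price $\pi_a=\sum_{l\in\mL_a}\alpha_a^l\mu_a^l$.

\section{The mechanism with weak budget balance}\label{secmech}

\subsection{Mechanism}

This is the mechanism of~\cite[Sec.~III]{SA}, in shorter notation.

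\noindent\textbf{Message Space.}
Agent $a$ quotes a demand $y_a\ge0$ and two prices $q_a^l,\tilde q_a^l\ge0$ for each $l\in\mL_a$. These are the prices ${}^1q$ and ${}^2q$ of~\cite{SA}.

\noindent\textbf{Allocation function.}
Let $\epsilon^l(y)$ be $1$ if $|S^l(y)|=1$ and $0$ otherwise. The allocation is $x=ry$, where $r=0$ if $y=0$, and otherwise
\begin{equation}\label{eqr}
\frac1r=\max_{l\in\mL}\frac{\epsilon^l(y)+\sum_{k\in\mK^l}m_k^l(y)}{c^l}.
\end{equation}
This merges the three cases in~\cite{SA}, because $\frac cn-\frac c{n(n+1)}=\frac c{n+1}$. Since $m_k^l(x)=r\,m_k^l(y)$, the allocation is always feasible.

\noindent\textbf{Tax function.}
For $k\in\mK^l$ let
\[
w_k^l=\sum_{a\in\mG_k^l}q_a^l,\qquad
\bar w_{-k}^l=\frac1{K^l-1}\sum_{k'\in\mK^l\setminus\{k\}}w_{k'}^l,
\]
and $e_k^l=w_k^l-\bar w_{-k}^l$. Order $\mG_k^l$ cyclically, and let $a^-$ and $a^+$ be the predecessor and successor of $a$. The price charged to $a$ on link $l$ is $p_a^l=\tilde q_{a^-}^l$ if $G_k^l\ge2$, and $p_a^l=\bar w_{-k}^l$ if $G_k^l=1$. Neither $p_a^l$ nor $\bar w_{-k}^l$ depends on the message of $a$. Given parameters $\eta,\xi>0$, the tax is $t_a=\sum_{l\in\mL_a}t_a^l$, where
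\begin{multline}\label{eqtax}
t_a^l=\alpha_a^lp_a^lx_a+(\tilde q_a^l-q_{a^+}^l)^2+(e_k^l)^2\\
+\eta\,p_a^l(q_a^l-p_a^l)\,\sigma_a^l(x)+\xi\,\bar w_{-k}^l\,e_k^l\,\tau^l(x).
\end{multline}
Here and below, the square containing $\tilde q_a^l$ is omitted if $G_k^l=1$.

The payoffs $\widehat u_a=v_a(x_a)-t_a$ define the game $\mathfrak G$. As in~\cite{SA}, equilibria are in pure strategies, IR means $\widehat u_a\ge v_a(0)$ for all $a$, and WBB means $\sum_at_a\ge0$.

\subsection{Results}

\begin{theorem}[Full Implementation]\label{thmain}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] For all $\eta,\xi>0$, every NE of $\mathfrak G$ has allocation $x^*$ and satisfies IR and WBB.
\item[(b)] If also (A4) holds and $v_a''(x_a^*)<0$ for all $a$, then $\mathfrak G$ has a NE for all sufficiently small $\eta,\xi>0$.
\end{enumerate}
\end{theorem}

As in the proof in~\cite{SA}, the bound on $\eta,\xi$ depends on the network and the valuations.

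Both parts use one expression for the payoff. Let $\mu,\lambda\ge0$ satisfy~\eqref{K1}. Say that agent $a$ \emph{quotes $\mu$} if on each link of its route $q_a^l=\mu_a^l$ and, when $G_k^l\ge2$, $\tilde q_a^l=\mu_{a^+}^l$. Suppose that all agents other than $a$ quote $\mu$, and put $d^l=q_a^l-\mu_a^l$. Then $p_a^l=\mu_a^l$, $\bar w_{-k}^l=\lambda^l$ and $e_k^l=d^l$. Hence, for any demands,
\begin{equation}\label{eqpay}
\widehat u_a=V_a(x_a)-\sum_{l\in\mL_a}\Big[(\tilde q_a^l-\mu_{a^+}^l)^2+(d^l)^2+d^lg_a^l(x)\Big],
\end{equation}
where
\[
g_a^l(x)=\eta\,\mu_a^l\sigma_a^l(x)+\xi\,\lambda^l\tau^l(x).
\]
The sum vanishes if $a$ also quotes $\mu$.

The first lemma describes what an agent can do with its demand.

\begin{lemma}[Obtainable Rates]\label{lemrate}
Fix an agent $a$ and the demands of the others. There is a Lipschitz function $\phi:\R_+\to\R$ such that $r=\phi(x_a)$ whenever $y_a>0$. The rates that $a$ can obtain form the set $\{z\ge0:\phi(z)>0\}$, which is open in $\R_+$.
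\end{lemma}
\begin{proof}Given in Appendix~\ref{apprate}.\end{proof}

The second comes from the first order condition in the prices.

\begin{lemma}[Equilibrium Prices]\label{lemprice}
Assume (A3). For any NE, with allocation $x$, there are $\mu,\lambda\ge0$ satisfying~\eqref{K1} and~\eqref{K2} such that all agents quote $\mu$.
\end{lemma}
\begin{proof}Given in Appendix~\ref{appprice}.\end{proof}

The third follows from Lemma~\ref{lemrate} by completing the square in~\eqref{eqpay}.

\begin{lemma}[Existence]\label{lemexis}
Under the hypotheses of Theorem~\ref{thmain}(b), let $\mu,\lambda\ge0$ satisfy \eqref{K1}--\eqref{K3} at $x^*$. For all sufficiently small $\eta,\xi>0$, the profile in which $y=x^*$ and all agents quote $\mu$ is a NE.
\end{lemma}
\begin{proof}Given in Appendix~\ref{appexis}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmain}]
Take a NE, and $\mu,\lambda$ from Lemma~\ref{lemprice}. If agent $a$ changes only its demand and obtains rate $z$, its payoff is $V_a(z)$ by~\eqref{eqpay}. By Lemma~\ref{lemrate}, $x_a$ is therefore a local maximizer of $V_a$ on $\R_+$, and by concavity a global one. So~\eqref{K3} holds along with \eqref{K1} and~\eqref{K2}, and $x=x^*$. Also $t_a=\pi_ax_a\ge0$ and $\widehat u_a=V_a(x_a)\ge V_a(0)=v_a(0)$, which give WBB and IR. Part (b) is Lemma~\ref{lemexis}.
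\end{proof}

Neither the condition on $v_a''$ nor the dependence of the parameters on the valuations can be removed from part (b).

\begin{proposition}\label{propex}
There is a one-link instance satisfying (A1)--(A4) in which $\mathfrak G$ has no NE for any $\eta,\xi>0$. Moreover, for each fixed $\eta,\xi>0$ there is an instance satisfying (A1)--(A4), with all $v_a''<0$ everywhere, in which $\mathfrak G$ has no NE.
\end{proposition}
\begin{proof}Given in Appendix~\ref{appex}.\end{proof}

\section{The mechanism with Strong Budget Balance}\label{secSBB}

\subsection{Mechanism}

Following~\cite[Sec.~IV]{SA}, agent $a$ also quotes a number $\rho_a\ge0$. Let $\bar\rho_{-a}$ be the average of these numbers over the other agents. Given $\zeta>0$, the tax of $a$ becomes $t_a+\zeta(\rho_a-r)^2-R_a$, with the rebate
\begin{equation}\label{eqreb}
R_a=\sum_{l\in\mL_a}\frac{\bar\rho_{-a}}{N^l-1}\sum_{b\in\mN^l\setminus\{a\}}\alpha_b^lq_b^ly_b.
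\end{equation}
Call this game $\mathfrak G_0$.

The rebate printed in~\cite{SA} has $p_b^l$ where~\eqref{eqreb} has $q_b^l$. It is meant to be independent of the message of $a$, but $p_b^l$ can depend on that message, and this matters. Take one link, unit weights and two groups $\{1\},\{2\}$, with $x_1^*,x_2^*>0$. At a NE with allocation $x^*$, all slacks vanish and $\rho_1=\rho_2=r$, so the printed rebate of agent $1$ is $q_1x_2^*$. Raising $q_1$ is then profitable unless $2(q_1-q_2)\ge x_2^*>0$. The same argument for agent $2$ gives $q_2>q_1$, so no such NE exists.

\subsection{Results}

\begin{theorem}[Full Implementation with SBB]\label{thSBB}
Assume (A1)--(A3), let $\eta,\xi,\zeta>0$, and use the rebate~\eqref{eqreb}. Every NE of $\mathfrak G_0$ has allocation $x^*$, satisfies IR, and has taxes summing to zero. Moreover, $\mathfrak G_0$ has a NE whenever $\mathfrak G$ does, in particular in the setting of Theorem~\ref{thmain}(b).
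\end{theorem}
\begin{proof}
Agent $a$ cannot affect $R_a$, and can accompany any demand and prices by $\rho_a=r$. So the NE of $\mathfrak G_0$ are exactly the NE of $\mathfrak G$, extended by $\rho_a=r$ for all $a$. Theorem~\ref{thmain} gives $x=x^*$, and IR persists because $R_a\ge0$. At a NE we have $\bar\rho_{-a}\,q_b^ly_b=\mu_b^lx_b$, and each $b\in\mN^l$ occurs in $N^l-1$ rebates on link $l$. Hence $\sum_aR_a=\sum_b\pi_bx_b=\sum_bt_b$.
\end{proof}

\section{Discussion and Future work}\label{secdisc}

Curvature and small parameters are needed only because the last two terms of~\eqref{eqtax} can be negative. A nonnegative slackness penalty already appears in~\cite{SAgen}. Here one can use the standard ``min'' residual of complementarity theory~\cite{FP}, and keep the messages and the allocation function.

\begin{proposition}\label{propvar}
Replace the last three terms of~\eqref{eqtax} by
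\begin{equation}\label{eqmin}
\big(\min\{q_a^l,\ e_k^l+\sigma_a^l(x)+\tau^l(x)\}\big)^2.
\end{equation}
Under (A1)--(A4) alone, the resulting game has a NE, and every NE has allocation $x^*$ and satisfies IR and WBB.
\end{proposition}
\begin{proof}Given in Appendix~\ref{appvar}.\end{proof}

This tax has no parameter to be tuned to the private valuations. We have not studied whether learning dynamics converge under either tax, which is a direction proposed in~\cite{SA}.

\appendices

\section{Proof of Lemma~\ref{lemrate}}\label{apprate}

\begin{proof}
The sets $S^l(y)$ do not change as $y_a$ ranges over $(0,\infty)$. A link outside $\mL_a$ contributes a constant to the maximum in~\eqref{eqr}, and we discard it if that constant is zero. A link in $\mL_a$ contributes
\[
\frac{\max\{\alpha_a^ly_a,n\}+h}{c^l},\qquad h=\epsilon^l(y)+\sum_{k'\ne k}m_{k'}^l(y),
\]
with constants $n\ge0$ and $h$. Here $h>0$, since either another group belongs to $S^l(y)$ or $\epsilon^l(y)=1$. Thus
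\[
1/r=\max_j\,(A_jy_a+B_j)\qquad(y_a>0)
\]
for finitely many constants $A_j\ge0$ and $B_j>0$. Define
\[
\phi(z)=\min_j\,(1-A_jz)/B_j.
\]
This function is Lipschitz, and for $y_a,\theta>0$,
\begin{align*}
\theta=r&\iff\max_j\,(A_j\theta y_a+B_j\theta)=1\\
&\iff\theta=\phi(\theta y_a).
\end{align*}
Taking $\theta=r$ gives $\phi(x_a)=r>0$. Conversely, if $z>0$ and $\phi(z)>0$, take $\theta=\phi(z)$ and $y_a=z/\theta$ to get $r=\theta$ and $x_a=z$. Finally, $y_a=0$ gives rate $0$, and $\phi(0)>0$.
\end{proof}

\section{Proof of Lemma~\ref{lemprice}}\label{appprice}

\begin{proof}
Prices do not affect $x$, so at a NE each agent's prices minimize its tax. This gives $\tilde q_a^l=q_{a^+}^l$ when $G_k^l\ge2$. It also gives $\partial t_a/\partial q_a^l=0$ when $q_a^l>0$, that is,
\begin{equation}\label{eqfoc}
q_a^l\big(2e_k^l+\eta\,p_a^l\sigma_a^l+\xi\,\bar w_{-k}^l\tau^l\big)=0.
\end{equation}
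If $e_k^l>0$, then $w_k^l>0$, so some $a\in\mG_k^l$ has $q_a^l>0$. This contradicts~\eqref{eqfoc}, because the slacks are nonnegative. Hence no $w_k^l$ exceeds the average of the others, so all $w_k^l$ on link $l$ have a common value $\lambda^l$.

Put $\mu_a^l=q_a^l$. Then~\eqref{K1} holds and all agents quote $\mu$, so~\eqref{eqfoc} reads
\[
\eta\,(\mu_a^l)^2\sigma_a^l+\xi\,\mu_a^l\lambda^l\tau^l=0.
\]
Both terms are nonnegative, so both vanish. Summing the second over $a\in\mG_k^l$ gives $(\lambda^l)^2\tau^l=0$, and~\eqref{K2} follows.
\end{proof}

\section{Proof of Lemma~\ref{lemexis}}\label{appexis}

\begin{proof}
By (A4), all $\epsilon^l(y)$ vanish when $y\ge x^*$. As $x^*$ is feasible and fills some link, $y=x^*$ gives $r=1$ and payoffs $V_a(x_a^*)$. Let one agent $a$ deviate, and let $x$ be the new allocation. The constants $C,M,\gamma$ below depend neither on the deviation nor on $\eta,\xi$.

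We first show that
\begin{equation}\label{eqlip}
\|x-x^*\|\le C\,|x_a-x_a^*|.
\end{equation}
Take $\phi$ from Lemma~\ref{lemrate}. As $y_a\downarrow x_a^*$ the $\epsilon^l$ stay zero, so $r\to1$ and $x_a\to x_a^*$. Hence $\phi(x_a^*)=1$. For $y_a>0$ and $b\ne a$ we therefore have
\[
x_b-x_b^*=(r-1)x_b^*=\big(\phi(x_a)-\phi(x_a^*)\big)x_b^*,
\]
and~\eqref{eqlip} follows. The one remaining demand is $y_a=0$. If $x_a^*=0$, it gives $x=x^*$. Otherwise it gives $x_a\ne x_a^*$, and we enlarge $C$ to cover it.

The functions $\mu_a^l\sigma_a^l$ and $\lambda^l\tau^l$ are Lipschitz, and vanish at $x^*$ by~\eqref{K2}. So~\eqref{eqlip} gives a constant $M$ with
\[
\sum_{l\in\mL_a}g_a^l(x)^2\le M(\eta+\xi)^2(x_a-x_a^*)^2.
\]
There is also a $\gamma>0$ such that, for all feasible $x$,
\[
V_a(x_a)\le V_a(x_a^*)-\gamma\,(x_a-x_a^*)^2.
\]
Near $x_a^*$ this follows from Taylor's formula, \eqref{K3} and $v_a''(x_a^*)<0$. Elsewhere it follows by compactness, since $x_a^*$ is the only maximizer of the strictly concave function $V_a$.

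Now apply $d^2+dg\ge-g^2/4$ in~\eqref{eqpay}:
\begin{align*}
\widehat u_a&\le V_a(x_a)+\tfrac14\sum_{l\in\mL_a}g_a^l(x)^2\\
&\le V_a(x_a^*)-\big(\gamma-\tfrac14M(\eta+\xi)^2\big)(x_a-x_a^*)^2.
\end{align*}
Agent $a$ cannot gain once $M(\eta+\xi)^2\le4\gamma$. There are finitely many agents, so the lemma follows.
\end{proof}

\section{Proof of Proposition~\ref{propex}}\label{appex}

\begin{proof}
Take one link of capacity $2$, unit weights, and groups $\{1,2\}$ and $\{3\}$. Let $v_1=v_2=v$ and $v_3=2v$, where $v$ satisfies (A1), (A2) and $v'(1)=1$. Then $x^*=(1,1,1)$, with unique multipliers $\mu=(1,1,2)$ and $\lambda=2$. So (A3) and (A4) hold.

By the proof of Theorem~\ref{thmain}(a), at any NE the three demands are equal and positive, and all agents quote $\mu$. For small $\delta>0$, let agent $1$ multiply its demand by $1-\delta$ and lower $q_1$ by $\eta\delta/2$. Agent $2$ still sets the group load, so $r$ is unchanged. Thus $x_1=1-\delta$, $\sigma_1=\delta$ and $\tau=0$. By~\eqref{eqpay}, agent $1$ gains
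\[
v(1-\delta)-v(1)+\delta+\frac{\eta^2\delta^2}4=\frac{2v''(1)+\eta^2}4\,\delta^2+o(\delta^2).
\]
So there is no NE if $\eta^2>-2v''(1)$. For the first claim take $v'(z)=e^{-(z-1)^3}$, which is positive and strictly decreasing, with $v''(1)=0$. For the second take $v'(z)=e^{-\beta(z-1)}$ with $0<\beta<\eta^2/2$.
\end{proof}

\section{Proof of Proposition~\ref{propvar}}\label{appvar}

\begin{proof}
The minimum in~\eqref{eqmin} has the form $q_a^l+\min\{0,\kappa\}$, where $\kappa$ does not depend on the prices of $a$. So, whatever its demand, $a$ can choose prices that make all squares in its tax vanish. A profile is therefore a NE if and only if all squares vanish and each $x_a$ maximizes $v_a(z)-z\sum_l\alpha_a^lp_a^l$ over the rates that $a$ can obtain. By Lemma~\ref{lemrate} and concavity, it is equivalent that $x_a$ maximize this function over $\R_+$.

At a NE we thus have $q_a^l(e_k^l+\sigma_a^l+\tau^l)=0$, and $\tilde q_a^l=q_{a^+}^l$ when $G_k^l\ge2$. As after~\eqref{eqfoc}, no $e_k^l$ is positive, so all $e_k^l$ vanish and all agents quote some $\mu$ satisfying~\eqref{K1}. Then $\mu_a^l\sigma_a^l=\mu_a^l\tau^l=0$, which gives~\eqref{K2}, and the maximization above is~\eqref{K3}. So $x=x^*$, $t_a=\pi_ax_a\ge0$ and $\widehat u_a=V_a(x_a)\ge v_a(0)$.

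For existence, take the profile of Lemma~\ref{lemexis}. It has $x=x^*$ by (A4), and $e_k^l=0$. If $\mu_a^l>0$, then $\lambda^l>0$, so $\sigma_a^l=\tau^l=0$ by~\eqref{K2}. All squares therefore vanish, and by~\eqref{K3} the profile is a NE.
\end{proof}

\end{document}
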